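\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Implicit Bias of Batch Normalization\\ in Linear Models and Two-layer Linear CNNs}
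\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Zou, Li and Gu showed that gradient descent drives batch-normalized linear models and single-filter linear convolutional networks to a uniform margin, with training loss $\Theta(1/t)$ and margin discrepancy $\exp(-\Omega(\log^2t))$. We give one short, self-contained proof for both models. A covariance inequality bounds the squared length of each step by its progress towards the uniform margin solution, and the perceptron argument turns this bound into a contraction of the angle. The admissible initialization scale and learning rate remain inverse polynomial. For linear models, the same proof improves the rate to $\exp(-\Omega(\log^3t))$. The original quantitative statements need small corrections, chiefly the exclusion of an exponentially small cap of initial directions, and we prove that they fail without them.
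\end{abstract}

\section{Introduction}

Batch normalization (BN) standardizes the output of a neuron over a batch and multiplies the result by a trainable scale \citep{ioffe2015}. Its effect on the speed and stability of optimization has been analyzed by \citet{arora2019}, \citet{cai2019} and \citet{kohler2019}, among others. It also changes which classifier is learned. Without BN, logistic regression on separable data tends to the maximum margin direction, at a logarithmic rate \citep{soudry2018}. With BN, \citet{cao2023} found that gradient descent instead gives every training point the \emph{same} margin, and does so faster than any power of $t$. In a linear convolutional neural network (CNN) with one filter, even the margins of individual patches become equal.

Their proof is long, and we know of no other. It uses a weighted rearrangement inequality, separate global and local estimates for the growth of the weights, a warm-start analysis, a comparison with a differential equation, and a simultaneous induction on five statements. Several of these steps are then repeated for CNNs. In this paper we give a simpler proof. It establishes the following result, in which the \emph{margin discrepancy} is the mean squared difference between two normalized margins.

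\begin{theorem}[Informal version of Theorems~\ref{thm:linear} and~\ref{thm:cnn}]\label{thm:informal}
Fix any initial direction that is not orthogonal to all the data, and start the BN scale at $1$. For every small enough initial norm, and then every small enough learning rate, gradient descent on the logistic loss behaves as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{(Linear models)} If some weight vector gives all training points the same positive margin, then the loss tends to zero and the margin discrepancy is at most $\exp(-\Omega(\log^3t))$.
\item \textbf{(Single-filter linear CNNs)} If some filter gives all training patches the same positive margin, then the loss tends to zero and the patch-wise margin discrepancy is at most $\exp(-\Omega(\log^2t))$.
\end{enumerate}
\end{theorem}

We make three contributions.
\begin{itemize}[leftmargin=*]
\item We prove both main theorems of \citet[Theorems~2.2 and~3.2]{cao2023} by a single argument that uses none of their lemmas. Its core is an estimate for one gradient step that holds at every weight vector and every positive scale. This estimate replaces the rearrangement inequality and both norm estimates, and it is the same for any number of patches. One bound on the angle then holds from the first iteration on. The convergence rates play no part in the induction and are read off at the end.
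\item For linear models, we improve $\log^2t$ to $\log^3t$ in the exponent. This only requires keeping a covariance term that the argument for CNNs discards.
\item We correct the quantitative statements. Read literally, they fail for some initial directions, and some of their constants cannot be absolute. The changes are listed after Theorems~\ref{thm:linear} and~\ref{thm:cnn} and justified in Appendix~\ref{app:necessary}, which is not needed for the proof.
\end{itemize}

\section{Batch Normalization in Linear Models}\label{sec:linear}

We use the setting of \citet{cao2023}. The training data are $(\xb_i,y_i)\in\RR^d\times\{\pm1\}$, $i\in[n]$. We regard the centering step of BN as already applied to the inputs, although the proof never uses it. The model is
\[
f(\wb,\gamma,\xb)=\gamma\cdot\frac{\la\wb,\xb\ra}{\|\wb\|_{\bSigma}},\qquad
\bSigma=\frac1n\sum_{i=1}^n\xb_i\xb_i^\top,\qquad \|\wb\|_{\bSigma}^2=\wb^\top\bSigma\wb .
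\]
With $\ell(x)=\log(1+e^{-x})$, the training loss and the gradient descent iteration are
\begin{equation}\label{eq:gd}
L(\wb,\gamma)=\frac1n\sum_{i=1}^n\ell\big(y_if(\wb,\gamma,\xb_i)\big),\qquad
(\wb^{(t+1)},\gamma^{(t+1)})=(\wb^{(t)},\gamma^{(t)})-\eta\nabla L(\wb^{(t)},\gamma^{(t)}).
\end{equation}
The margin discrepancy is
\[
D(\wb)=\frac1{n^2}\sum_{i,i'=1}^n\bigg(\frac{y_i\la\wb,\xb_i\ra-y_{i'}\la\wb,\xb_{i'}\ra}{\|\wb\|_{\bSigma}}\bigg)^2 .
\]

\subsection{Convergence to a Uniform Margin}

The only hypothesis on the data is that a uniform margin is attainable.

\begin{assumption}\label{ass:linear}
Some $\wb\in\RR^d$ satisfies $y_i\la\wb,\xb_i\ra=1$ for all $i\in[n]$.
\end{assumption}

Let $\cX$ be the span of the inputs, $\mathbf P_{\cX}$ the orthogonal projection onto $\cX$, and $\wb^*$ the unique solution of these equations in $\cX$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\bSigma$ on $\cX$. We write
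\[
\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad
K=\frac{\max_i\|\xb_i\|_2}{\sqrt{\lambda_{\min}}},\qquad
r=\|\mathbf P_{\cX}\wb^{(0)}\|_2,
\]
and denote by $\theta_0\in[0,\pi]$ the angle between $\mathbf P_{\cX}\wb^{(0)}$ and $\wb^*$.

\begin{theorem}\label{thm:linear}
There are absolute constants $C_1,\dots,C_4>0$ with the following property. Let Assumption~\ref{ass:linear} hold, let $\gamma^{(0)}=1$, and let
\[
0<r\le M:=\frac1{100\sqrt{\kappa K^3}},\qquad
0<\eta\le\overline\eta:=\frac{r^2}{7\kappa},\qquad
\tan\frac{\theta_0}2\le e^N,\quad\text{where } N:=\frac1{400\kappa Kr^2}.
\]
Put $t_0=\lceil1/\eta\rceil$ and $\tau_t=\eta(t-t_0)+1$. Then for all $t\ge t_0$,
\[
\frac{C_1}{\tau_t}\le L(\wb^{(t)},\gamma^{(t)})\le\frac{C_2}{\tau_t},\qquad
D(\wb^{(t)})\le C_3\kappa\exp\bigg[-\frac{C_4}{\kappa r^2}\max\{\log^2\tau_t,\log^3\tau_t\}\bigg].
\]
\end{theorem}

The thresholds $M$ and $\overline\eta$ are inverse polynomial in the same parameters as in \citet{cao2023}. The waiting time $t_0$ does not depend on the data, and $n$ and $d$ are arbitrary.

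\medskip
\noindent\textbf{Comparison with the original statement.}
Theorem~2.2 of \citet{cao2023} places no condition on $\theta_0$. It asserts that for some $t_0\le T/\eta$, with $T$ polynomial in $\lambda_{\min}^{-1}$, $\lambda_{\max}$ and $\max_i\|\xb_i\|_2$, and for all $t\ge t_0$,
\begin{equation}\label{eq:original}
\begin{gathered}
\frac{C_1}{\eta(t-t_0+1)}\le L(\wb^{(t)},\gamma^{(t)})\le\frac{C_2}{\eta(t-t_0+1)},\\
D(\wb^{(t)})\le C_3\kappa\exp\bigg[-\frac{C_4\lambda_{\min}}{\lambda_{\max}^{3/2}r^2}\log^2\Big(\tfrac89\eta(t-t_0)+1\Big)\bigg].
\end{gathered}
\end{equation}
Apart from its faster rate, Theorem~\ref{thm:linear} differs from this in three ways.
\begin{enumerate}[leftmargin=*]
\item \emph{The initial direction.} We exclude a cap around $-\wb^*$ of angular radius less than $2e^{-N}$, and $N\ge25$ always. Every direction other than $-\wb^*$ is therefore covered once $r$ is small. Some exclusion is unavoidable: Proposition~\ref{prop:cap} shows that \eqref{eq:original} fails for a direction at angle at least $\exp(-O(r^{-2}))$ from $-\wb^*$. So for fixed data our cap is optimal up to the constant in the exponent. (The original proof infers $\la\wb^{(t)},\wb^*\ra>0$ from closeness to the \emph{line} through $\wb^*$.)
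\item \emph{The offset in the loss bounds.} The denominator $\tau_t$ is the one that \citet{cao2023} derive in their Lemma~4.6. It gives the upper bound in \eqref{eq:original} for all $t\ge t_0$, and the lower bound once $t-t_0\ge1/\eta$. At $t=t_0$, the lower bound in \eqref{eq:original} is false for small $\eta$.
\item \emph{The power of $\lambda_{\max}$.} Rescaling all inputs does not change the iterates, so one may normalize $\lambda_{\max}=1$, and then the two coefficients agree. Without this normalization, our bound gives the one in \eqref{eq:original} with the same $C_4$ if $\lambda_{\max}\ge1$, and with $C_4\lambda_{\max}^{1/2}$ in general. No absolute constant works in \eqref{eq:original} as $\lambda_{\max}\to0$.
\end{enumerate}

\section{Batch Normalization in Two-layer Linear CNNs}\label{sec:cnn}

Now let each input consist of $P$ patches $\xb_i^{(1)},\dots,\xb_i^{(P)}\in\RR^d$, which may overlap or coincide. The network applies one filter to every patch and normalizes over examples and patches together:
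\[
g(\wb,\gamma,\xb)=\gamma\sum_{p=1}^P\frac{\la\wb,\xb^{(p)}\ra}{\|\wb\|_{\bSigma}},\qquad
\bSigma=\frac1{nP}\sum_{i=1}^n\sum_{p=1}^P\xb_i^{(p)}\xb_i^{(p)\top}.
\]
It is trained by \eqref{eq:gd} with $g$ in place of $f$. The patch-wise margin discrepancy is
\[
D_{\mathrm{patch}}(\wb)=\frac1{n^2P^2}\sum_{i,i'=1}^n\sum_{p,p'=1}^P
\bigg(\frac{y_i\la\wb,\xb_i^{(p)}\ra-y_{i'}\la\wb,\xb_{i'}^{(p')}\ra}{\|\wb\|_{\bSigma}}\bigg)^2 .
\]

\subsection{Convergence to a Patch-wise Uniform Margin}

\begin{assumption}\label{ass:cnn}
Some $\wb\in\RR^d$ satisfies $y_i\la\wb,\xb_i^{(p)}\ra=1$ for all $i\in[n]$ and $p\in[P]$.
\end{assumption}

Define $\cX$, $\wb^*$, $\lambda_{\min}$, $\lambda_{\max}$, $\kappa$, $K$, $r$ and $\theta_0$ as in Section~\ref{sec:linear}, with the $nP$ patches in place of the $n$ inputs.

\begin{theorem}\label{thm:cnn}
There are constants $C_1,\dots,C_4>0$, depending only on $P$, with the following property. Let Assumption~\ref{ass:cnn} hold, let $\gamma^{(0)}=1$, and let
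\begin{equation}\label{eq:conditions}
0<r\le M:=\frac1{100\sqrt{\kappa K^3P^3}},\qquad
0<\eta\le\overline\eta:=\frac{r^2}{7\kappa P^3},\qquad
\tan\frac{\theta_0}2\le e^N,
\end{equation}
where $N:=1/(400\kappa KP^2r^2)$. Put $t_0=\lceil1/\eta\rceil$ and $\tau_t=\eta P(t-t_0)+1$. Then for all $t\ge t_0$,
\[
\frac{C_1}{\tau_t}\le L(\wb^{(t)},\gamma^{(t)})\le\frac{C_2}{\tau_t},\qquad
D_{\mathrm{patch}}(\wb^{(t)})\le C_3\kappa\exp\bigg[-\frac{C_4}{\kappa r^2}\log^2\tau_t\bigg].
\]
\end{theorem}

\noindent\textbf{Comparison with the original statement.}
Theorem~3.2 of \citet{cao2023} is \eqref{eq:original} with $\eta P$ in place of $\eta$, and with $M^{-1}$, $\overline\eta^{-1}$ and $T$ also polynomial in $P$. Theorem~\ref{thm:cnn} retains this polynomial dependence, and the three comments above apply to it as well. The original does not say whether its constants depend on $P$. Appendix~\ref{app:necessary} shows that $C_4$ must.

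\section{Overview of the Proof}\label{sec:overview}

This section states five lemmas and deduces both theorems from them. The lemmas are proved in Appendix~\ref{app:proofs}. We work throughout with the CNN, since the linear model is the case $P=1$.

The component of $\wb$ orthogonal to $\cX$ never moves and affects nothing, so we assume $\wb\in\cX$. Let $\EE$ denote the average over a uniformly random pair $(i,p)$, and put $\zb=y_i\xb_i^{(p)}$. Then $\bSigma=\EE\,\zb\zb^\top$ and $\la\wb^*,\zb\ra=1$. The definitions give
\begin{equation}\label{eq:basic}
\|\wb^*\|_{\bSigma}=1,\quad
\lambda_{\max}^{-1/2}\le\|\wb^*\|_2\le\lambda_{\min}^{-1/2},\quad
1\le\kappa\le K^2,\quad
|\la\bxi,\zb\ra|\le K\|\bxi\|_{\bSigma}\ \text{ for }\bxi\in\cX .
\end{equation}
Let $b=P\gamma$ and $\phi(x)=-\ell'(x)=1/(1+e^x)$. We use three random variables: the margin of a patch, the average margin of the example containing it, and the weight of that example in the gradient. They are
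\[
u=\frac{\la\wb,\zb\ra}{\|\wb\|_{\bSigma}},\qquad v=\EE[u\mid i],\qquad q=\phi(bv).
\]
Normalization means that $\EE u^2=1$. Set
\[
m=\EE u=\EE v,\qquad s=\sqrt{1-m^2},\qquad \bar q=\EE q,\qquad a=\EE[qu]=\EE[qv].
\]
Then $L=\EE\,\ell(bv)$ and $D_{\mathrm{patch}}=2s^2$. Since $\nabla_{\wb}u=(\zb-u\,\EE[u\zb])/\|\wb\|_{\bSigma}$, one step of gradient descent is
\begin{equation}\label{eq:step}
\wb\mapsto\wb+\bDelta,\quad\text{where }\ \bDelta=\frac{\eta b}{\|\wb\|_{\bSigma}}\,\EE[(q-au)\zb],\qquad\qquad b\mapsto b+\eta P^2a .
\end{equation}
Taking inner products with $\wb$ and $\wb^*$ gives
\begin{equation}\label{eq:inner}
\la\bDelta,\wb\ra=0,\qquad \la\bDelta,\wb^*\ra=\frac{\eta bA}{\|\wb\|_{\bSigma}},\qquad\text{where } A:=\bar q-ma .
\end{equation}
In particular $\|\wb^{(t)}\|_2\ge r$, so the iteration is always defined. Finally, let $\eb=\wb^*/\|\wb^*\|_2$, let $\theta$ be the angle between $\wb$ and $\eb$, and let $\rho=\tan(\theta/2)$. A subscript $t$ denotes the value at iteration $t$.

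\subsection{A Covariance Inequality for One Gradient Step}

The quantity $A$ measures progress towards $\wb^*$. The first lemma shows that it dominates both the variance of the margins and the squared length of the step. Both comparisons pass through the covariance of $q$ and $v$. Define
\[
B=-\operatorname{Cov}(q,v)=\bar qm-a,\qquad q_{\max}=\max q,\qquad H=|b|(2+b^2)\,q_{\max}.
\]

\begin{lemma}\label{lem:step}
For every nonzero $\wb\in\cX$ and every $b>0$, we have $A=\bar qs^2+mB$ and $0\le B\le bA$. Moreover,
\[
A\ge\frac{\bar qs^2}{1+b}\qquad\text{and}\qquad
\|\bDelta\|_2^2\le\frac{\eta\kappa H}{\|\wb\|_2}\,\la\bDelta,\eb\ra .
\]
\end{lemma}

\subsection{The Perceptron Argument and Contraction of the Angle}

The margins and the angle control each other.

\begin{lemma}\label{lem:angle}
For every nonzero $\wb\in\cX$,
\[
\lambda_{\min}\|\wb^*\|_2^2\sin^2\theta\le s^2\le\EE(u-1)^2\le16\kappa\rho^2,\qquad |u-1|\le4K^2\rho .
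\]
\end{lemma}

A step increases $\|\wb\|_2^2$ by $\|\bDelta\|_2^2$. By Lemma~\ref{lem:step}, this is at most a multiple of the increase in $\la\wb,\eb\ra$. As in the convergence proof for the perceptron \citep{novikoff1962}, a quadratic quantity is thus bounded by a linear one, so both stay bounded. Progress along $\eb$ must then reduce the angle.

\begin{lemma}\label{lem:contract}
Assume \eqref{eq:conditions}. Suppose that $\theta_t<\pi$, and that $b_k>0$ and $H_k\le7P^3$ for all $k\le t$. If $\mu\ge0$ satisfies $A_t\ge\mu s_t^2$, then
\[
\rho_{t+1}\le\rho_t\exp\Big(-\frac{\eta b_t\mu}{16\kappa r^2}\Big).
\]
\end{lemma}

\subsection{From Contraction to the Convergence Rates}

The scale moves at speed at most a multiple of $\bar q$, and the angle contracts at a rate at least a multiple of $\bar q$. This suggests measuring time by
\[
S_t=\eta P^2K\sum_{k<t}\bar q_k,\qquad t_*=\inf\{t:S_t\ge1/4\}.
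\]
In terms of $S_t$, the scale grows at most linearly while the angle decays exponentially. Their product is therefore small from $t_*$ on, however $S_t$ depends on $t$.

\begin{lemma}\label{lem:induction}
Assume \eqref{eq:conditions} and $\gamma^{(0)}=1$. Then for all $t\ge0$,
\begin{equation}\label{eq:invariant}
b_t\ge P-\tfrac12,\qquad \rho_t\le\exp(N-8NS_t).
\end{equation}
Also $H_t\le7P^3$ and $\rho_{t+1}\le\rho_t$ for all $t$. For $t\le t_*$ we have $|b_t-P|\le S_t\le1/2$, and for $t\ge t_*$ we have $b_t|u_t-1|\le1/4$.
\end{lemma}

After $t_*$, all the signed outputs $bv$ are within $1/4$ of $b$, and the remaining calculation is one-dimensional. From here on, $\asymp$, $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $P$.

\begin{lemma}\label{lem:rates}
Assume \eqref{eq:conditions} and $\gamma^{(0)}=1$. Let $j=2$, or let $j=3$ and $P=1$. There is $c>0$, depending only on $P$, such that for all $t\ge0$:
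\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $e^{b_t}\asymp1+\eta t$ and $L_t\asymp e^{-b_t}$;
\item $\rho_{t+1}\le\rho_t\exp\big(-c\,\eta\,b_t^{j-1}e^{-b_t}/(\kappa r^2)\big)$;
\item $\rho_t\le6\sqrt\kappa$ if $t\ge1/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:linear} and~\ref{thm:cnn}]
Let $t\ge t_0$. Since $\eta t_0\le2$, part (a) gives $e^{b_t}\asymp\tau_t\asymp\tau_{t+1}$, and the loss bounds follow. Since $b_t\ge1/2$, it also gives $\log\tau_{t+1}\lesssim b_t$. By the mean value theorem,
\[
\log^j\tau_{t+1}-\log^j\tau_t\le\frac{j\eta P\log^{j-1}\tau_{t+1}}{\tau_t}\lesssim\eta\,b_t^{j-1}e^{-b_t}.
\]
We iterate (b) from $t_0$, where $\tau_{t_0}=1$, and use (c) and Lemma~\ref{lem:angle}. The result is
\[
D_{\mathrm{patch}}(\wb^{(t)})=2s_t^2\le2s_t\le8\sqrt\kappa\,\rho_t\le48\kappa\exp\Big(-\frac{C_4}{\kappa r^2}\log^j\tau_t\Big).
\]
The case $j=2$ is Theorem~\ref{thm:cnn}. For $P=1$, the cases $j=2$ and $j=3$ together are Theorem~\ref{thm:linear}.
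\end{proof}

Theorem~\ref{thm:informal} follows for every direction with $\theta_0<\pi$. If $\theta_0=\pi$, then $u\equiv-1$ and $\bDelta=\mathbf 0$ at every step, so the discrepancy is always zero. In that case $-b_t$ follows the recursion $x\mapsto x+\eta P^2\phi(x)$ and tends to infinity, so the loss still tends to zero.

\section{Conclusion and Future Work}

The uniform margin bias of batch normalization in these models follows from two facts. The squared length of a step is bounded by its progress towards $\wb^*$, and the angle to $\wb^*$ decays exponentially in a time variable in which the scale grows at most linearly. The identity $A=\bar qs^2+mB$ also accounts for the two rates. Its first term acts on every patch and gives $\log^2t$. Its second term involves only the average margin of each example, and gives $\log^3t$ when there is one patch.

It would be interesting to describe the dynamics inside the excluded cap, where the scale can change sign, and to find a version of Lemma~\ref{lem:step} for networks with several filters.

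\appendix

\section{Additional Related Work}

\paragraph{Implicit bias.}
Margin maximization without normalization is studied by \citet{soudry2018} and \citet{ji2019} for linear models, and by \citet{lyu2020} for homogeneous networks. The uniform margin phenomenon and the $\exp(-\Omega(\log^2t))$ rate are due to \citet{cao2023}. We keep several of their ideas: testing the gradient against $\wb^*$, symmetrizing over pairs of examples, comparing the Euclidean and $\bSigma$ geometries, bounding $\bar q$ from below by Jensen's inequality, and keeping the product of the scale and the margin error small. Their two examples on test error do not involve the training dynamics, and we do not revisit them. The norm bound in Lemma~\ref{lem:contract} adapts the argument of \citet{novikoff1962}. In Lemma~\ref{lem:step}, the bound $B\ge0$ is Chebyshev's association inequality, and the bound on $\Var(q)$ in its proof is the usual co-coercivity of a monotone Lipschitz function.

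\paragraph{Normalization methods.}
The orthogonality of the gradient to the weights, and the resulting growth of the norm, are standard \citep{salimans2016,arora2019}. For gradient flow with weight normalization, \citet{wu2020} found an invariant under which the component of the direction orthogonal to the data decays like $\exp(-c\gamma^2)$. That invariant is a precedent for weighing the direction against the scale, as we do. \citet{gao2026} study delayed loss spikes in batch-normalized linear models. They give a one-step criterion for directional convergence under a scale-invariant loss, which is related to Lemma~\ref{lem:contract}. Their result for the logistic loss has a finite horizon and does not recover the rates considered here.

\section{Proofs of the Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Substituting $a=\bar qm-B$ into $A=\bar q-ma$ gives $A=\bar qs^2+mB$. Let $(v',q')$ be an independent copy of $(v,q)$. Since $\phi$ is decreasing,
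\begin{equation}\label{eq:B}
B=\tfrac12\EE\big[(v-v')(q'-q)\big]=\tfrac12\EE\big[|v-v'|\,|q-q'|\big]\ge0 .
\end{equation}
The function $G(x)=(x-1)/\phi(x)$ is increasing, because $G'(x)=1+xe^x>0$. Using $\EE v^2\le1$, we get
\begin{align*}
0&\le\tfrac12\EE\big[qq'(v-v')\big(G(bv)-G(bv')\big)\big]\\
&=\tfrac12\EE\big[(v-v')\big(q'(bv-1)-q(bv'-1)\big)\big]
=b\,(\bar q\,\EE v^2-ma)-B\le bA-B .
\end{align*}
Hence $B\le bA$, and $\bar qs^2=A-mB\le(1+b)A$.

It remains to bound the step. Between $bv$ and $bv'$ we have $|\phi'|\le\phi\le q_{\max}$, so $|q-q'|\le bq_{\max}|v-v'|$. By \eqref{eq:B},
\[
\Var(q)=\tfrac12\EE(q-q')^2\le bq_{\max}B\le b^2q_{\max}A .
\]
Also $\bar q^2-a^2\le\bar q^2-m^2a^2=A(2\bar q-A)\le2q_{\max}A$. Adding these bounds gives
\[
\EE(q-au)^2=\EE q^2-a^2\le(2+b^2)q_{\max}A .
\]
By Cauchy--Schwarz, $\|\EE[\zeta\zb]\|_2^2\le\lambda_{\max}\EE\zeta^2$ for every scalar random variable $\zeta$. So \eqref{eq:step}, \eqref{eq:inner} and \eqref{eq:basic} give
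\[
\|\bDelta\|_2^2\le\frac{\eta^2b^2\lambda_{\max}}{\|\wb\|_{\bSigma}^2}(2+b^2)q_{\max}A
=\frac{\eta\lambda_{\max}H\|\wb^*\|_2}{\|\wb\|_{\bSigma}}\la\bDelta,\eb\ra
\le\frac{\eta\kappa H}{\|\wb\|_2}\la\bDelta,\eb\ra .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:angle}}

\begin{proof}
Put $\overline\wb=\wb/\|\wb\|_{\bSigma}$. Then $s^2=\EE(1-mu)^2=\|\wb^*-m\overline\wb\|_{\bSigma}^2$. The Euclidean distance from $\wb^*$ to the line through $\wb$ is $\|\wb^*\|_2\sin\theta$, which gives the first inequality. The second holds because $s^2=\Var(u)$.

Next put $\widehat\wb=\|\wb^*\|_2\,\wb/\|\wb\|_2$. Then $\|\overline\wb-\widehat\wb\|_{\bSigma}=\big|1-\|\widehat\wb\|_{\bSigma}\big|\le\|\widehat\wb-\wb^*\|_{\bSigma}$, and so
\[
\|\overline\wb-\wb^*\|_{\bSigma}\le2\|\widehat\wb-\wb^*\|_{\bSigma}\le4\sqrt{\lambda_{\max}}\,\|\wb^*\|_2\sin(\theta/2)\le4\sqrt\kappa\,\rho .
\]
The remaining two bounds follow from $u-1=\la\overline\wb-\wb^*,\zb\ra$ and \eqref{eq:basic}.
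\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

\begin{proof}
For $k\le t$ we have $\eta\kappa H_k\le r^2$, so Lemma~\ref{lem:step} and orthogonality give
\begin{equation}\label{eq:perceptron}
\|\wb^{(k+1)}\|_2^2-\|\wb^{(k)}\|_2^2=\|\bDelta_k\|_2^2\le r\la\bDelta_k,\eb\ra .
\end{equation}
Summing over $k\le t$ yields $\|\wb^{(t+1)}\|_2^2-r^2\le r(\|\wb^{(t+1)}\|_2+r)$. Hence
\[
r\le\|\wb^{(t)}\|_2\le\|\wb^{(t+1)}\|_2\le2r .
\]
Put $\delta=\la\bDelta_t,\eb\ra\ge0$. Orthogonality gives $\delta\le\|\bDelta_t\|_2\sin\theta_t$, so $\delta\le r\sin^2\theta_t$ by \eqref{eq:perceptron}. If $\theta_t=0$, then $\bDelta_t=\mathbf 0$ and we are done. Otherwise set $h=\delta/(4r\sin^2\theta_t)\le1/4$. By \eqref{eq:inner}, Lemma~\ref{lem:angle} and \eqref{eq:basic},
\[
h=\frac{\eta b_tA_t}{4r\|\wb^{(t)}\|_{\bSigma}\|\wb^*\|_2\sin^2\theta_t}
\ge\frac{\eta b_t\mu\,\lambda_{\min}\|\wb^*\|_2}{4r\cdot2r\sqrt{\lambda_{\max}}}
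\ge\frac{\eta b_t\mu}{8\kappa r^2}.
\]
Let $x=\cos\theta_t$ and $x_+=\cos\theta_{t+1}$. By \eqref{eq:perceptron}, the norm grows by at most $\delta/2$ in this step. Therefore
\[
x_+-x=\frac{\delta-x\big(\|\wb^{(t+1)}\|_2-\|\wb^{(t)}\|_2\big)}{\|\wb^{(t+1)}\|_2}\ge\frac\delta{4r}=h(1-x^2).
\]
It follows that
\[
\rho_{t+1}^2=\frac{1-x_+}{1+x_+}\le\frac{1-x}{1+x}\cdot\frac{1-h(1+x)}{1+h(1-x)}
=\rho_t^2\Big(1-\frac{2h}{1+h(1-x)}\Big)\le\rho_t^2e^{-h}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:induction}}

\begin{proof}
The conditions \eqref{eq:conditions} imply $N\ge25PK^2$ and $\eta P^2K\le1/4$. The latter gives $S_t\le1/2$ for $t\le t_*$. Since $|u|\le K$, we have $|a|\le K\bar q$, and so $|b_t-P|\le S_t$ for all $t$.

The bounds \eqref{eq:invariant} hold at time $0$. Suppose that they hold up to time $t$, and let $k\le t$. If $k<t_*$, then $b_k\le3P/2$, so $H_k\le7P^3$. If $k\ge t_*$, then $S_k\ge1/4$, so
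\[
b_k\le P+S_k\le5PS_k,\qquad \rho_k\le e^{-4NS_k}\le\frac1{4NS_k}.
\]
In this case Lemma~\ref{lem:angle} gives $b_k|u_k-1|\le5PK^2/N\le1/4$, and hence $H_k\le b_k(2+b_k^2)e^{1/4-b_k}\le3$.

Thus Lemma~\ref{lem:contract} applies at time $t$, and by Lemma~\ref{lem:step} we may take $\mu=\bar q_t/(1+b_t)$. Since $b_t/(1+b_t)\ge1/3$,
\[
\rho_{t+1}\le\rho_t\exp\Big(-\frac{\eta\bar q_t}{48\kappa r^2}\Big)\le\rho_t\exp\big(-8N(S_{t+1}-S_t)\big).
\]
Finally, $b_{t+1}\ge P-1/2$. For $t<t_*$ this holds because $S_{t+1}\le1/2$. For $t\ge t_*$ it holds because $u_t\ge1/2$, which makes $a_t$ positive. This completes the induction, and the other claims were obtained along the way.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rates}}

\begin{proof}
We prove (a) and (b) together. By Lemmas~\ref{lem:contract} and~\ref{lem:induction}, part (b) reduces to
\begin{equation}\label{eq:goal}
A_t\gtrsim b_t^{j-2}e^{-b_t}s_t^2 .
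\end{equation}

\emph{Times $t\le t_*$.} Here $|b_t-P|\le1/2$. The function $\phi$ is decreasing, and it is convex on $[0,\infty)$. Since $\EE|v|\le1$, Jensen's inequality gives $\bar q\ge\EE\phi(b|v|)\ge\phi(b)\gtrsim1$. As $S_t\le1/2$, it follows that $t_*$ is finite and $\eta t_*\lesssim1$. Convexity of $\ell$ and the bound $\ell(x)\le\log2+|x|$ give $\ell(b)\le L\le\log2+b$. So every quantity in (a) is $\asymp1$, and \eqref{eq:goal} follows from $A\ge\bar qs^2/(1+b)$.

\emph{Times $t\ge t_*$.} Here $|bv-b|\le1/4$ and $1/2\le v\le3/2$. Every $x$ with $|x-b|\le1/4$ is positive and satisfies
\[
\tfrac13e^{-b}\le\phi(x)\le\ell(x)\le\tfrac43e^{-b},\qquad |\phi'(x)|\ge\tfrac12\phi(x).
\]
Hence $L$, $\bar q$ and $a$ are all $\asymp e^{-b}$. Since $0<\eta P^2a\le1$,
\[
e^{b_{t+1}}-e^{b_t}=e^{b_t}\big(e^{\eta P^2a_t}-1\big)\asymp\eta ,
\]
and summing from $t_*$ proves (a). Next, $m\ge1/2$, so $A\ge\bar qs^2+B/2$. The first term gives \eqref{eq:goal} for $j=2$. If $P=1$, then $v=u$, so \eqref{eq:B} and the lower bound on $|\phi'|$ give $B\ge be^{-b}s^2/6$. This proves \eqref{eq:goal} for $j=3$.

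For (c), let $t\ge1/\eta$. If $t\ge t_*$, then $\rho_t\le1$ by \eqref{eq:invariant}. Otherwise $S_t<1/4$, so $\bar q_k<1/4$ for some $k<t$. Since $q\ge1/2$ wherever $v\le0$, more than half of the examples have $v_k>0$. Applying Lemma~\ref{lem:angle} to $-\wb^{(k)}$ replaces $(u_k,\rho_k)$ by $(-u_k,1/\rho_k)$ and gives
\[
\tfrac12<\EE(v_k+1)^2\le\EE(u_k+1)^2\le16\kappa/\rho_k^2 .
\]
Therefore $\rho_t\le\rho_k\le6\sqrt\kappa$.
\end{proof}

\section{Why the Original Statements Need Correction}\label{app:necessary}

We read the constants in \eqref{eq:original}, and in its version for CNNs, as independent of $t$, $\eta$ and $\wb^{(0)}$. In this appendix $t_0\le T/\eta$ denotes the waiting time in those statements.

The map $(\wb,b)\mapsto(-\wb,-b)$ preserves $q$ and reverses $\bDelta$. So Lemma~\ref{lem:step} and orthogonality give $\|\bDelta_t\|_2\le\eta\kappa H_t\sin\theta_t/r$, whatever the sign of $b_t$. A step turns $\wb^{(t)}$ through an angle of at most $\|\bDelta_t\|_2/r$. Every trajectory therefore satisfies
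\begin{equation}\label{eq:speed}
|\theta_{t+1}-\theta_t|\le\eta\kappa r^{-2}H_t\sin\theta_t .
\end{equation}

\subsection{The Initial Direction and the Offset}

\begin{proposition}\label{prop:cap}
Fix data satisfying Assumption~\ref{ass:cnn} with $\dim\cX\ge2$, fix $T'>0$, and let $\gamma^{(0)}=1$. There is $C>0$ such that, for all $r\in(0,1]$, $\eta>0$ and $t\le T'/\eta$, some $\wb^{(0)}\in\cX$ of norm $r$ satisfies
\[
\pi-\theta_0\ge e^{-C/r^2},\qquad L(\wb^{(t)},\gamma^{(t)})\ge\log2,\qquad D_{\mathrm{patch}}(\wb^{(t)})=2 .
\]
\end{proposition}

\begin{proof}
Since $|a|\le1$, we have $|b_k|\le P+P^2T'$ for $k\le t$. By \eqref{eq:speed}, $\pi-\theta_t\le(\pi-\theta_0)e^{C'/r^2}$, where $C'$ depends only on $\kappa$, $P$ and $T'$. The mean margin $m$ is negative for all directions near $-\wb^*$. So if $C$ is large enough, a start with $\pi-\theta_0=e^{-C/r^2}$ has $m_t<0$. The start $r\eb$ has $m_t=1$. Since $m_t$ is continuous in $\wb^{(0)}$, it vanishes somewhere on the shorter arc between these two starts. At that point $D_{\mathrm{patch}}=2$, and $L_t\ge\ell(b_tm_t)=\log2$ by Jensen's inequality.
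\end{proof}

Take $T'=T+2C_2+1$, $\eta\le1$ and $t=\lfloor T'/\eta\rfloor$. The original upper bound would give $L_t\le1/2<\log2$, so it fails for the initialization in Proposition~\ref{prop:cap}. By continuity it fails on an open set of directions, so removing a null set would not repair it.

The bound $|a|\le1$ also gives $L_{t_0}\le\log2+P+P^2T$ on every trajectory. For small $\eta$, this contradicts the original lower bound $L_{t_0}\ge C_1/(\eta P)$.

\subsection{The Dependence of $C_4$ on $\lambda_{\max}$ and $P$}

Fix $\theta_0\in(0,\pi/2]$, and assume \eqref{eq:conditions} with $\eta\le\overline\eta/2$. By Lemma~\ref{lem:induction}, $\theta_t\le\pi/2$ and $\eta\kappa r^{-2}H_t\le1/2$ for all $t$. Lemma~\ref{lem:angle}, \eqref{eq:speed} and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$ give
\[
D_{\mathrm{patch}}(\wb^{(t)})\ge\frac{2\sin^2\theta_t}{\kappa}\ge\frac{\theta_0^2}{2\kappa}\exp\Big(-\frac{4\kappa}{r^2}\,\eta\sum_{k<t}H_k\Big).
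\]
Compare this with the original discrepancy bound at $t=t_0+\lceil1/\eta\rceil$, and let $r\to0$. Since $\log^2(17/9)>0.4$, that bound can hold only if
\[
C_4\le10\kappa^2\lambda_{\max}^{1/2}\,\Xi ,
\]
where $\Xi$ is any upper bound on $\eta\sum_{k<(T+2)/\eta}H_k$ that is uniform in $r$ and $\eta$. We apply this in two ways to a fixed data set satisfying Assumption~\ref{ass:linear} with $\dim\cX\ge2$. Neither construction changes $\kappa$ or $K$.

First, keep $P=1$ and multiply the inputs by $\epsilon\to0$, so that $T$ is at most polynomial in $1/\epsilon$. Lemmas~\ref{lem:induction} and~\ref{lem:rates}, with $\eta t_*\lesssim1$, give $H_k\lesssim\log^3(e+\eta k)/(1+\eta k)$. Hence we can take $\Xi=O(\log^4(T+2))$, and $C_4=O(\epsilon\log^4(1/\epsilon))\to0$.

Second, repeat each input as $P$ identical patches, so that $T$ is at most polynomial in $P$, and start with $\rho_0=1/(8K^2)$. Lemmas~\ref{lem:angle} and~\ref{lem:induction} give $u_k\ge1/2$ and $b_k\ge P-1/2$ for all $k$. Hence $H_k\le b_k(2+b_k^2)e^{-b_k/2}=O(e^{-P/3})$, and $C_4=O((T+2)e^{-P/3})\to0$ as $P\to\infty$.

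\end{document}
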